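\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\newcommand{\T}{\mathsf{T}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Klqg}{K_{\mathrm{LQG}}}
\newcommand{\xkf}{x_{\mathrm{KF}}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\blkdiag}{blkdiag}

\begin{document}

\title{The Minimax Sample Complexity of the Linear Quadratic Gaussian Regulator with Clean and Corrupted Data}
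\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constants, how accurately the Linear Quadratic Gaussian (LQG) controller can be computed from $N$ open-loop input, state, and output trajectories of length $T$. We give explicit formulas for the Linear Quadratic Regulator (LQR), Kalman, and LQG gains whose error is of order $1/\sqrt{NT}$, however the samples are divided among trajectories and however unstable the plant is. The same formulas tolerate an adversary who rewrites a fraction $\eta<1/2$ of the trajectories and a further fraction $\epsilon$ of the samples. For $\eta$ bounded away from $1/2$, this adds an error of order $\epsilon+\eta/\sqrt{T}$. We prove a lower bound that matches our upper bound in $N$, $T$, $\epsilon$, $\eta$, and the confidence level, with no logarithmic gap and for all $\eta<1/2$. The learned controller is stabilizing, and its excess cost is of the order of the squared error, which is also optimal.
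\end{abstract}

\section{Introduction}
We study a plant that evolves in discrete time according to
\begin{equation}\label{eq:sys}
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+v(t),
\end{aligned}
\end{equation}
with state $x\in\real^n$, input $u\in\real^m$, output $y\in\real^p$, and noise signals $w$ and $v$. Given weights $Q_x\succeq0$ and $R_u\succ0$, the goal of LQG control is a causal output feedback minimizing
\begin{equation}\label{eq:cost}
\mc J=\lim_{k\to\infty}\frac1k\,\E\sum_{t=0}^{k-1}\big(x(t)^\T Q_xx(t)+u(t)^\T R_uu(t)\big).
\end{equation}
We work under the usual hypotheses:
\begin{itemize}
\item[(A1)] the vectors $x(0)\sim\mc N(0,\Sigma_0)$, $w(t)\sim\mc N(0,Q_w)$, and $v(t)\sim\mc N(0,R_v)$ are all independent, with $\Sigma_0\succ0$, $Q_w\succeq0$, and $R_v\succ0$;
\item[(A2)] controllability holds for $(A,B)$ and $(A,Q_w^{1/2})$, and observability for $(A,C)$ and $(A,Q_x^{1/2})$.
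\end{itemize}
The minimum $\mc J^*$ is then attained by $u^*=K\xkf$, where $K$ is the LQR gain and $\xkf$ is the steady-state Kalman estimate \cite{ZDG}. This feedback can also be written as a static gain $\Klqg$ acting on the last $n$ inputs and outputs \cite{behavioral}.

Al Makdah and Pasqualetti \cite[Theorem 3.3]{source} gave a closed-form estimate of $\Klqg$ from $N$ open-loop trajectories of length $T$ and additional closed-loop experiments. For large $N$ and $T$, they bound its error by
\begin{equation}\label{eq:old}
\|c_4\|_2\Big(\frac{c_5+c_6\rho^T}{\sqrt N}+c_7\rho^T\Big),\qquad \rho<1 .
\end{equation}
Here $N$ must exceed a multiple of $T$, the matrix $c_4$ depends on the data, and $c_5$ contains both a factor $\sqrt T$ and the norm of a matrix having $A^{T-1}$ as a block. For fixed $T$, the bound does not vanish as $N$ grows. The treatment of corrupted datasets is left open in \cite{source}. We find the best possible rate for this problem, with and without corruption.

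\noindent\textbf{Related work.}
Finite-sample guarantees for LQG control from clean input and output data are known for stable plants \cite{zheng}, and for unstable plants identified in closed loop \cite{zhang}. Mania, Tu, and Recht \cite{mania} show that the excess cost of certainty equivalence is quadratic in the model error. Lee et al.\ \cite{lee} prove a local minimax lower bound on the excess cost, which maximum likelihood matches asymptotically as $N\to\infty$. When states are measured, least squares estimates the dynamics at rate $1/\sqrt{NT}$ if $N$ is at least of order $n$ \cite{tu}. From one trajectory it can be inconsistent when an unstable eigenvalue has several eigenvectors \cite{sarkar,phillips}. None of these results allows corrupted data.

Among results on corrupted data, the closest to ours is due to Kanakeri and Mitra \cite[Theorem 3]{kanakeri}. They estimate $A$ when a fraction $\eta$ of whole trajectories is replaced, with $\eta$ below a system-dependent threshold. For a stable plant their error is of order $\sqrt{\log(1/\delta)/N}+\sqrt\eta$ at confidence $1-\delta$. They need only four noise moments, whereas we use (A1). Identification under adversarial corruptions and attacks is also studied in \cite{tyagi,kim}. For independent samples, a rate linear in $\epsilon$ is classical \cite{cgr}, and the rate $\eta/\sqrt T$ was found by Qiao and Valiant \cite{qiao}. See \cite[Section 1.3]{ng} for later work on batches, including corruption at both levels, and \cite{peng} for Gaussian means near the breakdown point. To our knowledge, the minimax rate for learning an LQG controller from corrupted trajectories was not known.

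Several of our tools have precedents. Subtracting a combination of past measurements before correlating with the input is used for marginally stable systems in \cite{sbr,bakshi}. We refit this combination in every short window, which removes all restrictions on $A$. Our median applies Huber's clipping \cite{huber} to the total vote of each trajectory, and our covariance estimate uses the polarization device of \cite{gk}.

\noindent\textbf{Contributions of the paper.}
First, in the setting of \cite{source} we replace \eqref{eq:old} by $c\sqrt{\log(1/\delta)/(NT)}$, where $c$ is deterministic and independent of $N$ and $T$. No closed-loop experiment is needed, and one trajectory suffices for every plant satisfying (A1) and (A2). Second, we bound the error and the excess cost of the same formula when trajectories and individual samples are corrupted. The formula has no tuning parameters. Third, we show that no method improves these bounds by more than a constant factor. Like those of \cite{source}, our formulas solve no implicit equation. Unlike them, they pass through estimates of the system and noise matrices, so they are not direct in the sense of that paper.

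\noindent\textbf{Organization of the paper.}
Section~\ref{sec:setup} describes the data and the gain to be estimated. Section~\ref{sec:main} presents the formulas and the upper and lower bounds, and Section~\ref{sec:concl} lists open questions. The proofs are collected in the Appendix.

\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $(\cdot)^\dagger$ for the Moore--Penrose inverse, and $[a;b]$ for vertical stacking. The $a$-th coordinate vector is $\mathbf e_a$. The number $\lambda\approx0.674$ is the median of $|\xi|$ for $\xi\sim\mc N(0,1)$. A ratio with zero denominator is set to zero.

\section{Problem formulation and preliminary results}\label{sec:setup}
The unknown parameter is $\theta=(A,B,C,Q_w,R_v)$. It lies in a compact set $\Theta$ of parameters satisfying (A1) and (A2). Our formulas do not use $\Theta$, which may be a single point in the upper bounds. A \emph{constant} is a positive number that depends only on $\Theta$, $Q_x$, $R_u$, $\Sigma_0$, and the input covariance $\Sigma_u$ below.

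Experiment $i\in\{1,\dots,N\}$ produces the \emph{records}
\begin{equation}\label{eq:data}
\big(u^i(t),x^i(t),y^i(t)\big),\qquad t=0,\dots,T,
\end{equation}
where $T\ge1$ and the last record has no input.

\begin{assumption}{\bf\emph{(Experiments)}}\label{as:exp}
The experiments are independent. Their inputs are i.i.d.\ $\mc N(0,\Sigma_u)$, with $\Sigma_u\succ0$, and are independent of the noise and the initial states.\hfill$\square$
\end{assumption}

\begin{assumption}{\bf\emph{(Corruption)}}\label{as:cor}
Let $\epsilon\ge0$ and $0\le\eta<1/2$, with $\eta N$ an integer. A possibly randomized adversary knows $\theta$, the estimator, and all the data. It may replace all records of $\eta N$ experiments, and at most $\epsilon NT$ further records, with arbitrary values. The estimator sees only the result.\hfill$\square$
\end{assumption}

The case $\epsilon=\eta=0$ is the offline dataset of \cite{source}. For a failure probability $\delta\in(0,1/8]$, all our bounds are expressed through
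\begin{equation}\label{eq:r}
r=\underbrace{\sqrt{\frac{\log(1/\delta)}{(1-2\eta)NT}}}_{r_1}
+\underbrace{\frac{\epsilon}{1-2\eta}}_{r_2}
+\underbrace{\sqrt{\frac1T\log\frac1{1-4\eta^2}}}_{r_3}.
\end{equation}
If $\eta$ is bounded away from $1/2$, then $r$ is of the same order as $\sqrt{\log(1/\delta)/(NT)}+\epsilon+\eta/\sqrt T$.

We next recall the optimal gains. To matrices $(A,B,Q,R)$ we associate the Riccati map
\begin{equation*}
\mc R(P)=Q+A^\T PA-A^\T PB(R+B^\T PB)^\dagger B^\T PA .
\end{equation*}
Let $P$ and $\Sigma$ be its stabilizing fixed points for $(A,B,Q_x,R_u)$ and $(A^\T,C^\T,Q_w,R_v)$. The LQR and Kalman gains are
\begin{equation}\label{eq:KL}
\begin{aligned}
K&=-(R_u+B^\T PB)^\dagger B^\T PA,\\
L&=\Sigma C^\T(R_v+C\Sigma C^\T)^\dagger .
\end{aligned}
\end{equation}
Put $E=(I-LC)A$, which is Schur stable, and $F=(I-LC)B$. The Kalman filter is
\begin{equation}\label{eq:filter}
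\xkf(t+1)=E\xkf(t)+Fu(t)+Ly(t+1).
\end{equation}
Write $\det(zI-E)=\sum_{k=0}^n\alpha_kz^k$ and $\Phi_j=K\sum_{k=j}^n\alpha_kE^{k-j}$. For arbitrary sequences $u$ and $y$, the Cayley--Hamilton theorem gives
\begin{multline}\label{eq:CH}
\sum_{k=0}^n\alpha_kK\xkf(t+k)\\=\sum_{j=1}^n\Phi_j\big(Fu(t+j-1)+Ly(t+j)\big).
\end{multline}
Hence the optimal input obeys the static law
\begin{multline}\label{eq:static}
u(t+n)=\Klqg\,[u(t);\dots;u(t+n-1);\\ y(t+1);\dots;y(t+n)],
\end{multline}
where, as in \cite[Theorem 3.1]{guo},
\begin{multline}\label{eq:Klqg}
\Klqg=[\,\Phi_1F-\alpha_0I\ \cdots\ \Phi_nF-\alpha_{n-1}I\\ \Phi_1L\ \cdots\ \Phi_nL\,].
\end{multline}

\begin{remark}{\bf\emph{(Choice of the static gain)}}
Several gains may satisfy \eqref{eq:static}, notably when $m>1$ \cite{guo}. We use \eqref{eq:Klqg} because it needs no further assumption. Our bound on the gain error extends to any choice that is a smooth function of $(E,F,K,L)$, such as \cite[Eq.~(6)]{guo} when $(E,K)$ is observable. Our lower bound concerns only the last block $KL$. This block is the coefficient of $v(t+n)$ in $u^*(t+n)$, so it is common to all choices.\hfill$\square$
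\end{remark}

\section{Data-driven formulas for LQG control and their optimality}\label{sec:main}
We estimate in turn the LQR gain, the Kalman gain, and the LQG gain, and we then show that the resulting rate is optimal. Let $\ell=4n+2$. The formulas are written for $T\ge\ell$. Remark~\ref{rem:short} gives the modification for $T<\ell$, and all theorems cover both cases.

Cut each experiment into $M=\lfloor T/\ell\rfloor$ disjoint \emph{windows} of $\ell$ consecutive records, starting at time $0$. A scalar $z$ computed in each window defines an $N\times M$ array $(z_{ij})$. Its \emph{capped median} is
\begin{equation}\label{eq:med}
\begin{aligned}
\med(z)&=\sup\{\mu: V(\mu)>0\},\\
V(\mu)&=\sum_{i=1}^N\sat\Big(\sum_{j=1}^M\sign(z_{ij}-\mu)\Big),
\end{aligned}
\end{equation}
where $\sat$ clips its argument to $[-3\sqrt M,3\sqrt M]$. The function $V$ is nonincreasing, and $\med(z)$ is an entry of the array that can be found by sorting. For a vector $e$ computed in each window, define
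\begin{equation}\label{eq:cov}
\begin{aligned}
\var_e(f)&=\big(\med(|f^\T e|)/\lambda\big)^2,\\
\cov(e)_{ab}&=\var_e\big(\tfrac{\mathbf e_a+\mathbf e_b}2\big)-\var_e\big(\tfrac{\mathbf e_a-\mathbf e_b}2\big).
\end{aligned}
\end{equation}

Within a window we count time from $0$ to $4n+1$. Let $X_-=[x(0)\ \cdots\ x(n-1)]$ and
\begin{equation}\label{eq:g}
g=[g_0;\dots;g_{n-1}]=(I+X_-^\T X_-)^{-1}X_-^\T x(2n).
\end{equation}
For any signal $s$ and $0\le t\le2n+1$, set
\begin{equation}\label{eq:tilde}
\tilde s(t)=s(t+2n)-\sum_{k=0}^{n-1}g_ks(t+k).
\end{equation}
Finally, $\Ric(A,B,Q,R)$ denotes the result of applying $\mc R$ to the zero matrix $\lceil\sqrt{NT}\rceil$ times.

\begin{theorem}{\bf\emph{(Data-driven LQR gain)}}\label{thm:lqr}
In each window let
\begin{equation*}
\psi=[u(2n);\tilde x(1);\dots;\tilde x(n+1);\tilde y(1);\dots;\tilde y(n)].
\end{equation*}
Let $G^\D$ be the matrix with $m$ columns and entries
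\begin{equation}\label{eq:G}
G^\D_{ab}=\med\Big(\frac{\psi_a}{u_b(2n)}+\frac{u_1(4n)}{u_1(4n+1)}\Big).
\end{equation}
Partition it like $\psi$, as $[\bar U;\bar X_1;\dots;\bar X_{n+1};\bar Y_1;\dots;\bar Y_n]$. With $\bar X=[\bar X_1\ \cdots\ \bar X_n]$, define
\begin{equation}\label{eq:ABC}
\begin{gathered}
A^\D=[\bar X_2\ \cdots\ \bar X_{n+1}]\bar X^\dagger,\qquad B^\D=\bar X_1\bar U^\dagger,\\
C^\D=[\bar Y_1\ \cdots\ \bar Y_n]\bar X^\dagger .
\end{gathered}
\end{equation}
Let $K^\D$ be given by \eqref{eq:KL} with $A^\D$, $B^\D$, and $P^\D=\Ric(A^\D,B^\D,Q_x,R_u)$. There are constants $r_0$ and $c$ such that, if $r\le r_0$, then $\|K^\D-K\|\le cr$ with probability at least $1-\delta$.\hfill$\square$
\end{theorem}

Appendix~B contains the proof, which rests on three facts. First, the filter \eqref{eq:tilde} turns each window into a trajectory of \eqref{eq:sys} whose size is bounded independently of the state at which the window starts. Thus the growth of an unstable plant over an experiment plays no role. Second, the filter does not depend on $u(2n)$. As a result, the statistic in \eqref{eq:G} is exactly symmetric about an entry of a noise-free impulse response, and there is no bias term. The last ratio in \eqref{eq:G} is a Cauchy variable, which keeps the density positive at the center even when $Q_w$ is singular. Third, the cap in \eqref{eq:med} limits the weight of a fabricated experiment to order $\sqrt M$, the size of the fluctuations of a genuine one.

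The Kalman gain also depends on the noise statistics, which we recover from the end of each window.

\begin{theorem}{\bf\emph{(Data-driven Kalman filter)}}\label{thm:kf}
In each window let
\begin{equation}\label{eq:res}
e^\D=\frac{\begin{bmatrix}\tilde x(2n+1)-A^\D\tilde x(2n)-B^\D\tilde u(2n)\\ \tilde y(2n)-C^\D\tilde x(2n)\end{bmatrix}}{\sqrt{1+\|g\|^2}} .
\end{equation}
Let $Q_w^\D$ be the upper $n\times n$ diagonal block of $\cov(e^\D)$ with its negative eigenvalues set to zero, and let $R_v^\D$ be the lower $p\times p$ diagonal block. Let $L^\D$ be given by \eqref{eq:KL} with $C^\D$, $R_v^\D$, and $\Sigma^\D=\Ric((A^\D)^\T,(C^\D)^\T,Q_w^\D,R_v^\D)$. There are constants $r_0$ and $c$ such that, if $r\le r_0$, then $\|L^\D-L\|\le cr$ with probability at least $1-\delta$.\hfill$\square$
\end{theorem}

The proof is in Appendix~C. The same data may be used in \eqref{eq:G} and \eqref{eq:res}, so no sample splitting is required.

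\begin{remark}{\bf\emph{(Short experiments)}}\label{rem:short}
If $T<\ell$, take $M=1$ and let the first two records of each experiment be its window. Partition $S^\D=\cov([x(0);u(0);x(1);y(0)])$ into blocks of sizes $n+m$ and $n+p$. Read $A^\D$, $B^\D$, and $C^\D$ from
\begin{equation*}
S^\D_{21}(S^\D_{11})^\dagger=\begin{bmatrix}A^\D&B^\D\\ C^\D&*\end{bmatrix},
\end{equation*}
and use $S^\D_{22}-S^\D_{21}(S^\D_{11})^\dagger S^\D_{12}$ in place of $\cov(e^\D)$.\hfill$\square$
\end{remark}

Combining the two gains yields our main result.

\begin{theorem}{\bf\emph{(Data-driven LQG gain)}}\label{thm:lqg}
Let $\Klqg^\D$ be given by \eqref{eq:Klqg} with $K^\D$, $L^\D$, $E^\D=(I-L^\D C^\D)A^\D$, and $F^\D=(I-L^\D C^\D)B^\D$. There are constants $r_0$ and $c$ with the following property. For all $N$, $T$, $\epsilon$, $\eta$, and $\delta$ with $r\le r_0$, every $\theta\in\Theta$, and every adversary, with probability at least $1-\delta$,
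\begin{equation}\label{eq:main}
\|\Klqg^\D-\Klqg\|\le cr,
\end{equation}
and the feedback \eqref{eq:static} with gain $\Klqg^\D$ stabilizes \eqref{eq:sys} with cost $\mc J\le\mc J^*+cr^2$.\hfill$\square$
\end{theorem}

We prove Theorem~\ref{thm:lqg} in Appendix~D. On clean data, \eqref{eq:main} reads
\begin{equation*}
\|\Klqg^\D-\Klqg\|\le c\sqrt{\frac{\log(1/\delta)}{NT}},
\end{equation*}
and only the product $NT$ has to be large. In contrast with \eqref{eq:old}, the error vanishes as $N\to\infty$ for every $T$, and as $T\to\infty$ for every $N$. For $\eta\le1/4$, up to $\sqrt{NT}$ records and $\sqrt N$ whole experiments can be corrupted without changing this order. The formula uses none of $\epsilon$, $\eta$, $\delta$, and $\Sigma_u$, and for fixed dimensions it takes $O(NT\log(2NT))$ operations.

\begin{example}{\bf\emph{(A repeated unstable eigenvalue)}}
Let $A=2I_2$, and let $B$, $C$, the weights, and all covariances equal $I_2$. Then $K=-\frac{1+\sqrt5}2I_2$, and every noise-free LQR trajectory stays on a line. The analysis of \cite{source} needs such a trajectory to span $\real^2$, so it gives no bound. This matrix $A$ is also of the type excluded from the least squares guarantees of \cite{sarkar}. For large $T$ and small $\epsilon$, Theorem~\ref{thm:lqg} gives an error of order $\sqrt{\log(1/\delta)/T}+\epsilon$ from one experiment. It gives the same order from five experiments of which two are fabricated.\hfill$\square$
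\end{example}

We now show that each term of \eqref{eq:r} is necessary.

\begin{theorem}{\bf\emph{(Minimax lower bound)}}\label{thm:low}
Suppose that $\Theta$ has nonempty interior. There is a constant $c'$ such that, for all $N$, $T$, $\epsilon$, $\eta$, and $\delta$:
\begin{itemize}
\item[(i)] for every estimator $\widehat K$ there are $\theta\in\Theta$ and an adversary for which $\|\widehat K-\Klqg\|\ge c'\min\{r,1\}$ with probability greater than $\delta$;
\item[(ii)] for every method that returns a causal linear time-invariant controller there are $\theta\in\Theta$ and an adversary for which, with probability greater than $\delta$, the controller is not stabilizing or $\mc J-\mc J^*\ge c'\min\{r^2,1\}$.\hfill$\square$
\end{itemize}
\end{theorem}

The proof is in Appendix~E. The set $\Theta$ may be any small closed ball of admissible parameters, so the lower bound is not caused by a few exceptional plants. Together, Theorems~\ref{thm:lqg} and~\ref{thm:low} show that, for $r\le r_0$, the minimax error has order $r$ and the minimax excess cost has order $r^2$.

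\begin{remark}{\bf\emph{(Initial states and attacks on the plant)}}
For $T\ge\ell$, our upper bounds use only that the first state of a window is determined by the past. The initial states may therefore be arbitrary functions of earlier experiments. The adversary may also inject arbitrary causal disturbances into the plant, provided that each attacked time is counted as a replaced record. Indeed, the proofs apply unchanged if the uncorrupted window is defined as the one that \eqref{eq:sys} generates from its actual first state.\hfill$\square$
\end{remark}

\section{Conclusion}\label{sec:concl}
We have shown that \eqref{eq:r} is the minimax rate for estimating the LQG gain from open-loop input, state, and output data, and that its square is the minimax excess cost. One explicit formula attains both, for stable and unstable plants and for clean and corrupted data. Our constants are not optimized and may grow exponentially with $n$. Their sharp dependence on the dimensions and on the plant remains open, as does the rate when states are measured only occasionally.

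\section*{Appendix}
Throughout, $d$ is a constant whose value may change between occurrences, and $r_0$ is taken as small as needed. We put $\beta=1-2\eta$ and $\omega=\sqrt{-\log(1-4\eta^2)}$, so that $\omega\ge2\eta$ and $1/\beta\le2e^{\omega^2}$. Windows are ordered lexicographically by $(i,j)$. A set of positions in an $N\times M$ array is \emph{exceptional} if it is covered by $\eta N$ rows and at most $\epsilon NT$ further positions. Since windows are disjoint, those containing a replaced record form an exceptional set.

We will take union bounds over a number of events that depends only on $n$, $m$, and $p$. Replacing $\delta$ by $\delta/d$ multiplies $r$ by at most a constant, because $\delta\le1/8$. We make this replacement without further comment.

\subsection*{A. Technical lemmas}

\begin{lemma}{\bf\emph{(Capped median)}}\label{lem:med}
Suppose that each event $\mc E_{ij}$ has conditional probability at least $(1+\gamma)/2$ given the indicators of the earlier ones, where $\gamma\ge168\ell r$. With probability at least $1-\delta$, the following holds for every array $z$ and every $\mu$. If, outside an exceptional set, $z_{ij}>\mu$ whenever $\mc E_{ij}$ occurs, then $\med(z)\ge\mu$. The same holds with $z_{ij}<\mu$ and $\med(z)\le\mu$.\hfill$\square$
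\end{lemma}
\begin{IEEEproof}
Let $q=q_1+q_2+q_3$, where
\begin{equation*}
q_1=\sqrt{\frac{\log(1/\delta)}{\beta NM}},\qquad q_2=\frac{\epsilon T}{\beta M},\qquad q_3=\frac{\omega}{\sqrt M}.
\end{equation*}
Since $M\ge T/(2\ell)$, we have $q\le2\ell r$ and $\gamma\ge84q$. Given $\gamma'\in[0,\gamma]$, use independent randomization to thin each event to conditional probability exactly $(1+\gamma')/2$. This produces i.i.d.\ signs $\sigma_{ij}$ of mean $\gamma'$ such that $\sigma_{ij}=1$ implies $\mc E_{ij}$. Thus $\sign(z_{ij}-\mu)\ge\sigma_{ij}$ outside the exceptional set. Let $s_i=\sum_j\sigma_{ij}$. We show that $V(\mu)>0$ on an event that depends only on the signs. For the reversed statement the same argument gives $V(\mu)<0$, since $\sat$ is odd.

\emph{Case 1: $7q\sqrt M\le1$.} Take $\gamma'=7q$. For signs of mean $a\in[0,\gamma']$, a sum $s'$ of $M-1$ of them satisfies $\E s'^2\le M+a^2M^2\le2M$. Therefore
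\begin{align*}
\frac{\partial}{\partial a}\E\sat(s_i)&=\frac M2\,\E[\sat(s'+1)-\sat(s'-1)]\\
&\ge M\,\Prob(|s'|\le2\sqrt M)\ge M/2 .
\end{align*}
The expectation is zero at $a=0$, so at $a=\gamma'$ we have $\E\sum_i\sat(s_i)\ge\frac72NMq$. Changing one sign changes this sum by at most $2$. By McDiarmid's inequality, with probability at least $1-\delta$ the sum falls below its mean by at most $\sqrt{2NM\log(1/\delta)}\le\sqrt2NMq_1$. The exceptional rows lower it by at most $6\sqrt M\eta N\le3NMq_3$, and the further positions by at most $2\epsilon NT\le2NMq_2$. Hence $V(\mu)\ge NMq/2>0$.

\emph{Case 2: $7q\sqrt M>1$.} Take $\gamma'=84q$. Then $\gamma'\sqrt M>12$ and $\gamma'\sqrt M\ge84\omega$, so
\begin{equation*}
\gamma'^2M/16\ge\log(8e)+\omega^2\ge\log(4e/\beta).
\end{equation*}
Call row $i$ weak if $s_i<\gamma'M/2$. By Hoeffding's inequality this has probability at most $e^{-\gamma'^2M/8}$. With $k=\lceil\beta N/4\rceil$, the probability of having at least $k$ weak rows is at most
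\begin{equation*}
\Big(\frac{eN}k\Big)^ke^{-k\gamma'^2M/8}\le e^{-k\gamma'^2M/16}\le e^{-\beta NM\gamma'^2/64}\le\delta .
\end{equation*}
Otherwise fewer than $\beta N/4$ rows are weak. At most $8\epsilon NT/(\gamma'M)\le\beta N/4$ rows contain more than $\gamma'M/8$ of the further exceptional positions. After discarding both kinds of rows and the $\eta N$ exceptional rows, more than $N-\eta N-\beta N/2=N/2$ rows remain. In each of them,
\begin{equation*}
\sum_j\sign(z_{ij}-\mu)\ge\gamma'M/4>3\sqrt M .
\end{equation*}
More than half of the terms of $V(\mu)$ thus equal $3\sqrt M$, and $V(\mu)>0$.
\end{IEEEproof}

\begin{lemma}{\bf\emph{(Scale of perturbed Gaussian vectors)}}\label{lem:cov}
Let $(e_{ij},z_{ij})$ be pairs of random vectors, and let $\mc F_{ij}$ be a $\sigma$-field for which all earlier pairs are measurable. Suppose that, given $\mc F_{ij}$, the law of $(e_{ij},z_{ij})$ is a mixture of Gaussian laws, each with marginal $e_{ij}\sim\mc N(0,S)$, and that $\E[\|z_{ij}\|^2\mid\mc F_{ij}]\le h^2$. Let $\|f\|\le1$ and $\bar\sigma>0$ with $\bar\sigma^2\ge\|S\|$, and assume that
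\begin{equation*}
\Delta:=84h+1008\,\ell\bar\sigma r\le\bar\sigma .
\end{equation*}
With probability at least $1-2\delta$, every array $e'$ with $\|e'_{ij}-e_{ij}\|\le\|z_{ij}\|$ outside an exceptional set satisfies
\begin{equation*}
\big|\med(|f^\T e'|)-\lambda\sqrt{f^\T Sf}\,\big|\le\Delta .
\end{equation*}
\end{lemma}
\begin{IEEEproof}
Fix $(i,j)$, drop the indices, and condition on $\mc F_{ij}$. Write $f^\T e=\sigma\xi$, where $\sigma^2=f^\T Sf$ and $\xi$ is standard normal in every component of the mixture. If $\sigma=0$, take an independent $\xi$. In each component, $z=z^\perp+b\xi$ with $b$ fixed and $z^\perp$ independent of $\xi$. Hence $H=\max\{\|z^\perp\|,\|b\|\}$ is independent of $\xi$, and
\begin{equation*}
\E H\le h\le\Delta/84,\qquad \|z\|\le H(1+|\xi|).
\end{equation*}
Let $Y=\sigma(|\xi|-\lambda)$ and $\tau=\Delta/\max\{\Delta,\sigma\}$, and define
\begin{equation*}
\mc E^\pm=\{\pm Y+\|z\|<\Delta\}.
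\end{equation*}
The density of $|\xi|$ exceeds $1/3$ on $[0,\lambda+1/2]$. So, for either sign, the event $\pm(|\xi|-\lambda)\le\tau/2$ has probability at least $1/2+\tau/6$. On this event $\pm Y\le\Delta/2$, and $\mc E^\pm$ can fail only if
\begin{equation}\label{eq:bad}
H(1+|\xi|)\ge\max\{\Delta/2,|Y|\}.
\end{equation}
By Markov's inequality, \eqref{eq:bad} has probability at most $4h/\Delta$. Moreover, for all $s\ge0$,
\begin{equation*}
\Prob\big(\,||\xi|-\lambda|\le s(1+|\xi|)\big)\le7s .
\end{equation*}
This is trivial for $s\ge1/7$. For $s<1/7$ the event forces $|\xi|<1$ and thus $||\xi|-\lambda|\le2s$, while the density of $|\xi|$ is below $1$. If $\sigma>0$, taking $s=H/\sigma$ shows that \eqref{eq:bad} also has probability at most $7h/\sigma$. Its probability is therefore at most $7h/\max\{\Delta,\sigma\}\le\tau/12$, and
\begin{equation*}
\Prob(\mc E^\pm)\ge\frac{1+\tau/6}2,\qquad \frac\tau6\ge\frac{\Delta}{6\bar\sigma}\ge168\ell r .
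\end{equation*}
Outside the exceptional set, $\mc E^+$ implies $|f^\T e'|<\lambda\sigma+\Delta$, and $\mc E^-$ implies $|f^\T e'|>\lambda\sigma-\Delta$. Apply Lemma~\ref{lem:med} to each of the two families of events.
\end{IEEEproof}

\begin{lemma}{\bf\emph{(Riccati iterates)}}\label{lem:ric}
Let $K_k(\theta')$ and $L_k(\theta')$ be the gains \eqref{eq:KL} for a parameter $\theta'$, with each fixed point replaced by the corresponding iterate $\mc R^k(0)$. There are constants $d$ and $\rho<1$ such that, if $\theta\in\Theta$, $Q_w'\succeq0$, and $\|\theta'-\theta\|\le1/d$, then
\begin{multline*}
\|K_k(\theta')-K(\theta)\|+\|L_k(\theta')-L(\theta)\|\\ \le d\big(\|\theta'-\theta\|+\rho^k\big).
\end{multline*}
\end{lemma}
\begin{IEEEproof}
We treat $K$, as the argument for $L$ is dual. The conditions (A2) and $R_v\succ0$ are open. Hence a small closed neighborhood $\Theta'$ of $\Theta$ within $\{Q_w\succeq0\}$ is compact and satisfies (A1) and (A2).

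At a stabilizing fixed point, the derivative of $P\mapsto P-\mc R(P)$ is $X\mapsto X-(A+BK)^\T X(A+BK)$, which is invertible. By the implicit function theorem and the uniqueness of the stabilizing solution, $P$ and $K$ are real analytic in the parameter. In particular, they are Lipschitz on $\Theta'$.

It remains to bound the truncation error on $\Theta'$. For $X\succeq0$,
\begin{multline*}
x^\T\mc R(X)x=\min_u\big\{x^\T Q_xx+u^\T R_uu\\+(Ax+Bu)^\T X(Ax+Bu)\big\}.
\end{multline*}
So $\mc R$ and its powers are monotone and concave, and $P_k=\mc R^k(0)$ is nondecreasing and bounded by $P$. Observability gives $P_n\succ0$. By compactness, $P_n\succeq aP$ on $\Theta'$ for a constant $a\in(0,1)$. If $P_k\succeq(1-s)P$ with $s\in[0,1]$, then
\begin{equation*}
P_{k+n}\succeq(1-s)P+sP_n\succeq\big(1-(1-a)s\big)P .
\end{equation*}
By induction, $0\preceq P-P_k\preceq(1-a)^{\lfloor k/n\rfloor}P$. The claim follows because \eqref{eq:KL} is Lipschitz on bounded sets of positive semidefinite matrices.
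\end{IEEEproof}

\subsection*{B. Proof of Theorem \ref{thm:lqr}}
We first prove that, with probability at least $1-\delta$,
\begin{equation}\label{eq:ABCerr}
\|A^\D-A\|+\|B^\D-B\|+\|C^\D-C\|\le d_1r
\end{equation}
for a constant $d_1$. In steps (i)--(iii) we assume $T\ge\ell$. Fix a window of the data \emph{before corruption}. Let $\mc F$ be generated by the initial states of this and earlier experiments, and by all inputs and noise that precede the window. The first state $x(0)$ of the window is $\mc F$-measurable. The inputs and noise inside the window are independent of $\mc F$. Let $\nu$ be the norm of the vector that stacks them. Each moment of $\nu$ is bounded by a constant.

\smallskip\noindent\emph{(i) Size of the filtered signals.}
Let $g^*$ contain the coefficients of the remainder of $z^{2n}$ modulo the characteristic polynomial of $A$. Then $A^{2n}=\sum_{k<n}g_k^*A^k$ and $\|g^*\|\le d$. The contribution of $x(0)$ to $x(2n)-X_-g^*$ cancels, so this vector has norm at most $d\nu$. The vector \eqref{eq:g} minimizes $\|x(2n)-X_-g\|^2+\|g\|^2$. Comparing it with $g^*$ gives
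\begin{equation*}
\|\tilde x(0)\|^2+\|g\|^2\le d(1+\nu^2).
\end{equation*}
By the Cauchy--Schwarz inequality, each of $\tilde u(t)$, $\tilde w(t)$, and $\tilde v(t)$ has norm at most $\nu\sqrt{1+\|g\|^2}$. By linearity and time invariance,
\begin{equation}\label{eq:tsys}
\begin{aligned}
\tilde x(t+1)&=A\tilde x(t)+B\tilde u(t)+\tilde w(t),\\
\tilde y(t)&=C\tilde x(t)+\tilde v(t).
\end{aligned}
\end{equation}
Iterating \eqref{eq:tsys} shows that, for $0\le t\le2n+1$ and every value of $x(0)$,
\begin{equation}\label{eq:size}
\|\tilde x(t)\|+\|\tilde y(t)\|+\|\tilde u(t)\|\le d(1+\nu^2).
\end{equation}

\smallskip\noindent\emph{(ii) Distribution of the ratios.}
Let $W$ be the invertible matrix with entries $W_{ab}=(\Sigma_u)_{ab}/(\Sigma_u)_{bb}$, and let
\begin{equation*}
G=[I;B;AB;\dots;A^nB;CB;\dots;CA^{n-1}B]\,W .
\end{equation*}
The vector $g$ and all terms subtracted in forming $\psi$ involve only states and outputs at times at most $2n$. They do not depend on $u(2n)$. Thus $\psi$ equals $GW^{-1}u(2n)$ plus a function of $x(0)$, the noise, and the other inputs up to time $3n$. Also, $u(2n)-W\mathbf e_bu_b(2n)$ is independent of $u_b(2n)$. Therefore
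\begin{equation*}
\psi_a=G_{ab}u_b(2n)+\chi,
\end{equation*}
where, given $\mc F$, the variables $\chi$, $u_b(2n)$, and $\zeta=u_1(4n)/u_1(4n+1)$ are independent. The statistic in \eqref{eq:G} is
\begin{equation*}
Z=G_{ab}+\chi/u_b(2n)+\zeta .
\end{equation*}
Its conditional law is continuous and symmetric about $G_{ab}$, because $u_b(2n)$ is symmetric and $\zeta$ is standard Cauchy.

By \eqref{eq:size}, $|\chi/u_b(2n)|\le d+d(1+\nu^2)/|u_b(2n)|$. Hence there is a constant $d_2$ such that $|\chi/u_b(2n)|\le d_2$ with conditional probability at least $1/2$. For $0<\Delta\le1$, the Cauchy density gives
\begin{equation*}
\Prob(|Z-G_{ab}|<\Delta\mid\mc F)\ge\gamma:=\frac{\Delta}{\pi(1+(d_2+1)^2)} .
\end{equation*}
By symmetry, each of the events $\{Z>G_{ab}-\Delta\}$ and $\{Z<G_{ab}+\Delta\}$ has conditional probability at least $(1+\gamma)/2$.

\smallskip\noindent\emph{(iii) Error of the system matrices.}
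Choose $\Delta$ so that $\gamma=168\ell r$. Then $\Delta\le dr\le1$. The statistic computed from the corrupted data equals $Z$ outside an exceptional set. Lemma~\ref{lem:med} and a union bound over the entries give $\|G^\D-G\|\le dr$ with probability at least $1-\delta$.

At $G^\D=G$ we have $\bar U=W$ and $\bar X=[BW\ \cdots\ A^{n-1}BW]$, and \eqref{eq:ABC} returns exactly $(A,B,C)$. By controllability and compactness, the $n$-th singular value of this $\bar X$ is bounded below on $\Theta$. So the map \eqref{eq:ABC} is Lipschitz near $G$, uniformly on $\Theta$, and \eqref{eq:ABCerr} follows.

\smallskip\noindent\emph{(iv) Short experiments.}
If $T<\ell$, the uncorrupted vectors in Remark~\ref{rem:short} are i.i.d.\ $\mc N(0,S)$, where $S_{11}=\blkdiag(\Sigma_0,\Sigma_u)\succ0$ and
\begin{equation}\label{eq:schur}
\begin{gathered}
S_{21}S_{11}^{-1}=\begin{bmatrix}A&B\\ C&0\end{bmatrix},\\
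S_{22}-S_{21}S_{11}^{-1}S_{12}=\blkdiag(Q_w,R_v).
\end{gathered}
\end{equation}
Apply Lemma~\ref{lem:cov} with $z_{ij}=0$ to each vector $f$ in \eqref{eq:cov}. This gives $\|S^\D-S\|\le dr$ with probability at least $1-\delta$. Both matrices in \eqref{eq:schur} are then estimated within $dr$, which includes \eqref{eq:ABCerr}.

\smallskip\noindent\emph{(v) Error of the gain.}
Apply Lemma~\ref{lem:ric} with $\theta'=(A^\D,B^\D,C^\D,Q_w,R_v)$ and $k=\lceil\sqrt{NT}\rceil$. Since $\rho^k\le d/k\le dr$, we obtain $\|K^\D-K\|\le dr$.\hfill$\blacksquare$

\subsection*{C. Proof of Theorem \ref{thm:kf}}
Let $T\ge\ell$. In each uncorrupted window define
\begin{equation*}
e=\frac{[\tilde w(2n);\tilde v(2n)]}{\sqrt{1+\|g\|^2}},\qquad z=d_1r\,[\tilde x(2n);\tilde u(2n)].
\end{equation*}
By \eqref{eq:size}, $\E[\|z\|^2\mid\mc F]\le dr^2$. Now condition on $\mc F$ and on the inputs and noise of the window before time $2n$. This fixes $g$, and $(e,z)$ becomes an affine function of the remaining Gaussian variables. Further,
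\begin{equation*}
\tilde w(2n)=w(4n)-\sum_{k=0}^{n-1}g_kw(2n+k)
\end{equation*}
involves distinct times, all at least $2n$, and so does $\tilde v(2n)$. Hence $e\sim\mc N(0,S)$ under this conditioning, with $S=\blkdiag(Q_w,R_v)$. The hypotheses of Lemma~\ref{lem:cov} thus hold with $h\le dr$ and a constant $\bar\sigma$.

On the event \eqref{eq:ABCerr}, equations \eqref{eq:res} and \eqref{eq:tsys} give $\|e^\D-e\|\le\|z\|$ in every window without a replaced record. The conclusion of Lemma~\ref{lem:cov} holds simultaneously for all such arrays, so it applies although $A^\D$, $B^\D$, and $C^\D$ depend on all the data. A union bound over the vectors in \eqref{eq:cov} gives $\|\cov(e^\D)-S\|\le dr$. For $T<\ell$, the corresponding bound was shown in step (iv) of Appendix~B.

Setting negative eigenvalues to zero is the Frobenius projection onto the positive semidefinite cone, so it does not increase the Frobenius distance to $Q_w$. Therefore $\theta^\D=(A^\D,B^\D,C^\D,Q_w^\D,R_v^\D)$ satisfies $\|\theta^\D-\theta\|\le dr$ with probability at least $1-\delta$. Lemma~\ref{lem:ric} then gives $\|L^\D-L\|\le dr$.\hfill$\blacksquare$

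\subsection*{D. Proof of Theorem \ref{thm:lqg}}
Let $\kappa(\theta)=(E,F,K,L)$ and $\kappa^\D=(E^\D,F^\D,K^\D,L^\D)$. By Appendices~B and~C, $\|\kappa^\D-\kappa(\theta)\|\le dr$ with probability at least $1-\delta$. Since \eqref{eq:Klqg} is a polynomial in $\kappa$, this proves \eqref{eq:main}.

For the cost we use a second-order argument in the spirit of \cite{mania}. Let $\mc J(\theta,\kappa)$ be the cost of the compensator formed by the filter \eqref{eq:filter} and $u=K\xkf$, for arbitrary matrices $\kappa$. The pairs $(\theta,\kappa)$ with a stable closed loop form an open set. On it $\mc J$ is smooth, since it is obtained from a Lyapunov equation. This set contains the compact graph $\{(\theta,\kappa(\theta)):\theta\in\Theta\}$, where the gradient in $\kappa$ vanishes by optimality. For small $r_0$, the compensator $\kappa^\D$ is therefore stabilizing and $E^\D$ is Schur stable. Taylor's theorem gives $\mc J(\theta,\kappa^\D)\le\mc J^*+dr^2$.

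Finally, let $u$ be generated by \eqref{eq:static} with gain $\Klqg^\D$. Run alongside it the filter \eqref{eq:filter} with matrices $\kappa^\D$, and call its state $\hat x$. Subtracting \eqref{eq:CH} from \eqref{eq:static} shows that $o=u-K^\D\hat x$ satisfies $\sum_k\alpha_k^\D o(t+k)=0$, where the $\alpha_k^\D$ are the coefficients of the characteristic polynomial of $E^\D$. So $o$ decays exponentially. The static loop is thus the stable compensator loop with an exponentially vanishing additional input. It is stable and has the same cost \eqref{eq:cost}.\hfill$\blacksquare$

\subsection*{E. Proof of Theorem \ref{thm:low}}
We use Le Cam's two-point method. For a parameter $\theta$, let $\theta_s$ be obtained by replacing $R_v$ with $(1+s)R_v$, and let
\begin{equation*}
\Gamma(\theta)=\frac{\partial}{\partial s}\Big|_{s=0}K(\theta)L(\theta_s).
\end{equation*}

\smallskip\noindent\emph{(i) Two plants with different gains.}
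Let $\Omega$ be the set of parameters with $Q_w\succ0$, $R_v\succ0$, $(A,B)$ stabilizable, and $(A,C)$ and $(A,Q_x^{1/2})$ detectable. It is open and contains the interior of $\Theta$. It is also connected, because replacing $A$ by $aA$ with $a\in[0,1]$ preserves it and its slice $A=0$ is convex. The stabilizing Riccati solutions exist on $\Omega$, and they are real analytic by the argument in Lemma~\ref{lem:ric}. Hence so is $\Gamma$.

By (A2), $Q_x\ne0$, so there are $B$ and $C$ with $B^\T Q_xC^\T\ne0$. Take $A=aI$, $Q_w=I$, and $R_v=I$. At $a=0$ we have $P=Q_x$ and $\Sigma=I$ for every $s$. As $a\to0$, equation \eqref{eq:KL} therefore gives
\begin{equation*}
\frac{\Gamma}{a}\to(R_u+B^\T Q_xB)^{-1}B^\T Q_xC^\T(I+CC^\T)^{-2}\ne0 .
\end{equation*}
So $\Gamma$ is not identically zero, and it cannot vanish on an open subset of $\Omega$. Fix an interior point $\theta_0$ of $\Theta$ with $\Gamma(\theta_0)\ne0$. There is a constant $s_0$ such that, for $0\le s\le s_0$, its perturbation $\theta_s$ lies in $\Theta$ and
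\begin{equation}\label{eq:sep}
\|KL(\theta_s)-KL(\theta_0)\|\ge s/d .
\end{equation}
Choose $s=\min\{s_0,r/(6\sqrt p)\}$, and let $r_*=\max\{r_1,r_2,r_3\}\ge r/3$.

\smallskip\noindent\emph{(ii) A coupling of the datasets.}
Give the two plants the same initial states, inputs, and process noise. Their records then differ only where the measurement noise differs. For one record, the Kullback--Leibler divergence between the two noise laws is
\begin{equation*}
\tfrac p2\big(s-\log(1+s)\big)\le ps^2/4\le r_*^2/16 .
\end{equation*}
By the Bretagnolle--Huber inequality \cite{bh}, two laws with divergence at most $k$ are at total variation distance at most $\sqrt{1-e^{-k}}$. Under a maximal coupling they disagree with at most this probability, which is bounded by both $\sqrt k$ and $1-e^{-k}/2$.

We claim that some coupling makes the following event $\mc A$ have probability greater than $2\delta$: the datasets agree outside $2\eta N$ experiments and at most $\epsilon NT$ further records. We use $T+1\le2T$ and $\delta\le1/8$.

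If $r_*=r_1$, maximally couple all measurement noise of the last $\beta N$ experiments at once. The divergence is at most $\log(1/\delta)/8$, so $\Prob(\mc A)\ge\delta^{1/8}/2>2\delta$.

If $r_*=r_2$, maximally couple each record of the last $\beta N$ experiments. The expected number of disagreements among them is at most $2\beta NT\cdot r_2/4=\epsilon NT/2$. Markov's inequality gives $\Prob(\mc A)\ge1/2$.

If $r_*=r_3$, maximally couple each experiment, independently of the others. The divergence per experiment is at most $\omega^2$, so each one disagrees with probability at most $\sqrt{1-e^{-\omega^2}}=2\eta$. The number of disagreements is dominated by a binomial variable with integer mean $2\eta N$. Such a mean is also a median \cite{kaas}, so $\Prob(\mc A)\ge1/2$. This proves the claim.

\smallskip\noindent\emph{(iii) The adversaries.}
On $\mc A$, form a third dataset as follows. Start from the data of $\theta_0$. Copy from the data of $\theta_s$ the first $\eta N$ of the $2\eta N$ experiments, and the further differing records. Assumption~\ref{as:cor} allows this dataset to be reached from either of the original ones. Under each plant, the adversary samples the other dataset from its conditional law in the coupling. It outputs the third dataset if $\mc A$ occurs, and otherwise changes nothing.

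Let $\widehat D$ be any estimate of $KL$, run with the same internal randomness under both plants. On $\mc A$ it returns the same value under both. By \eqref{eq:sep}, this value is at distance at least $s/(2d)$ from one of the two targets. Since $\Prob(\mc A)>2\delta$, under one of the two plants
\begin{equation}\label{eq:low}
\Prob\big(\|\widehat D-KL\|\ge s/(2d)\big)>\delta .
\end{equation}
The last block of $\Klqg$ is $KL$, and $s$ is at least a constant times $\min\{r,1\}$. Taking $\widehat D$ to be the last block of $\widehat K$ proves statement (i).

For statement (ii), let $\widehat D$ be the feedthrough from $y(t)$ to $u(t)$ of the returned controller. If the controller is stabilizing, completing the square and using the orthogonality of the filtering error give the standard steady-state identity
\begin{equation*}
\mc J-\mc J^*=\E\big\|(R_u+B^\T PB)^{1/2}\big(u(t)-K\xkf(t)\big)\big\|^2 .
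\end{equation*}
The vector $u(t)-K\xkf(t)$ equals $(\widehat D-KL)v(t)$ plus a term independent of $v(t)$. Hence $\mc J-\mc J^*\ge\|\widehat D-KL\|^2/d$, and \eqref{eq:low} completes the proof.\hfill$\blacksquare$

\end{document}
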